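\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\own}{\mathrm{own}}
\newcommand{\riv}{\mathrm{riv}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\eps}{\epsilon}

\title{How Unstable Can Limited Voting Games Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Limited Voting (LV), each voter names exactly $l$ candidates and the $k$ candidates with the most votes win. Venema-Los, Christoff and Grossi introduced LV-games, in which parties with disjoint candidate lists instruct their voters and count the seats that they win under the least favorable tie-breaking. They found an approximate pure equilibrium when the lower quota of every party lies between $l$ and its number of candidates. We determine the best approximation available for all LV-games. Every such game has a pure strategy profile in which no party can gain more than
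$\lceil \frac12\min\{\lfloor l/2\rfloor,\,k-l\}\rceil$
seats by deviating, and for all $l\le k$ a two-party game shows that this number cannot be lowered. Hence pure equilibria may fail to exist whenever $1<l<k$, and for $l\approx 2k/3$ the unavoidable gain reaches about a sixth of the committee. The obstruction comes from parties that have too few candidates to fill a ballot. Exact pure equilibria exist if there is no such party, or if ballots may name fewer than $l$ candidates.
\end{abstract}

\section{Introduction}

Limited Voting (LV) fills a committee of $k$ seats by asking every voter for exactly $l\le k$ names and electing the candidates who are named most often. How well it represents a party depends on how the party divides its votes. Venema-Los, Christoff and Grossi~\cite{VCG} model this choice as a game between parties, called an \emph{LV-game}. Let $q_i$ be the lower quota of party $i$, that is, its proportional share of the seats rounded down. They assume that every $q_i$ is at least $l$ and at most the number of candidates of party $i$. They show that if each party spreads its votes evenly over $q_i$ candidates, then no party can gain more than $\eps=k-\sum_i q_i$ seats by deviating. With $g$ parties, this $\eps$ can be as large as $g-1$.

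We ask how far this result can be improved. Can $\eps$ be reduced to zero, and can the assumption be removed? Each is possible separately, but they are not possible together.

\paragraph{Motivation}
A party with fewer than $l$ candidates has to vote for outsiders. This is a natural situation in a workplace election, where a department may nominate only one or two people. The party would like to spend its compulsory votes on candidates who are elected anyway. However, the party that receives those votes can then move its own votes elsewhere, and use them to defeat the giver.

\begin{example}\label{ex:small}
Let $k=3$ and $l=2$. Party 1 has seven voters and candidates $c_1,c_2,c_3$. Party 2 has five voters and one candidate $d$.

Whatever party 2 does, it gives at least five votes to $c_1,c_2,c_3$ together. The 14 votes of party 1 suffice to bring each of them to six, so party 1 has a reply that wins all three seats. Whatever party 1 does, it gives at most four votes to some $c_j$. If party 2 votes for $d$ and avoids $c_j$, then $d$ is elected. An equilibrium would therefore need four seats, and none exists. Table~\ref{tab:cycle} shows a cycle of best responses.
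\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Votes of party 1 & Ballot of party 2 & Scores of $c_1,c_2,c_3,d$ & Seats\\
\midrule
$(2,6,6)$ & $\{d,c_1\}$ & $(7,6,6,5)$ & $(3,0)$\\
$(2,6,6)$ & $\{d,c_2\}$ & $(2,11,6,5)$ & $(2,1)$\\
$(6,2,6)$ & $\{d,c_2\}$ & $(6,7,6,5)$ & $(3,0)$\\
$(6,2,6)$ & $\{d,c_1\}$ & $(11,2,6,5)$ & $(2,1)$\\
\bottomrule
\end{tabular}
\caption{Best responses in Example~\ref{ex:small}. The last row leads back to the first.}
\label{tab:cycle}
\end{table}

\paragraph{Contribution}
For $1\le l\le k$, define
\begin{equation}\label{eq:eps}
\gamma(k,l)=\min\{\lfloor l/2\rfloor,\,k-l\},
\qquad
\eps^*(k,l)=\lceil \gamma(k,l)/2\rceil .
\end{equation}
We prove that $\eps^*(k,l)$ is the least $\eps$ for which every LV-game with these parameters has a pure $\eps$-Nash equilibrium.

Section~\ref{sec:lower} gives the lower bound. It uses two parties and holds for every rule for breaking ties. Section~\ref{sec:exact} shows that exact pure equilibria exist when every party has at least $l$ candidates, which covers all games satisfying the assumption of~\cite{VCG}. They also always exist when ballots may name \emph{at most} $l$ candidates, a variant proposed for study in~\cite{VCG}. Section~\ref{sec:upper} proves the matching upper bound for any number of parties of any sizes.

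The existence results use the pessimistic utilities of~\cite{VCG}. If there are at least $k(k+1)/l$ voters, the profiles that we construct also give $q_i$ seats or more to each party whose quota $q_i$ lies between $l$ and its number of candidates.

\section{Related work}

The closest work is Section~7 of~\cite{VCG}, from which we take the model. Besides the result above, it shows that, under the same assumption, the lower quota strategies form an exact equilibrium precisely when the lower quotas sum to $k$. It also gives equilibria of the game in which all voters of a party must cast the same ballot. All of these equilibrium results require every party to have at least $l$ candidates. We know of no earlier bound on $\eps$ for LV-games without this requirement, and of no earlier LV-game without a pure equilibrium.

The strategic division of a party's votes was studied by Dodgson~\cite{Dodgson} for the limited vote and by Glasser~\cite{Glasser} for cumulative voting. For $l=1$, Cox~\cite{Cox} showed that optimal division leads to the D'Hondt apportionment. Our Lemma~\ref{lem:long} adapts this classical idea of a common price for a seat. It additionally handles integer votes, ties, the limit of one vote per voter and candidate, and votes received from other parties.

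Janson~\cite[Section~5]{Janson} computes the share of a large electorate with which an organized group can guarantee a given number of seats under LV. He disposes of compulsory surplus votes by using dummy candidates. In an LV-game the set of candidates is fixed and need not contain any dummies, and our lower bound uses this.

Other work takes individual voters as the players. Lee~\cite{Lee} examines how limits on ballot length affect best responses. Grandi, Hughes, Rossi and Slinko~\cite{GHRS} study the existence of pure equilibria among manipulators in single-winner elections with approval ballots of fixed size.

\section{Preliminaries}

Let $C$ be a set of candidates, and let $1\le l\le k\le |C|$. There are $g$ parties. Party $i$ has $n_i\ge1$ voters and a nonempty set $P_i\subseteq C$ of candidates. The sets $P_i$ are disjoint, but need not cover $C$. The candidates outside $P_i$ are the \emph{rivals} of party $i$. We write $n=\sum_i n_i$.

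\begin{definition}[LV-game~\cite{VCG}]
A \emph{strategy} of party $i$ assigns to each of its voters a ballot, which is a set of $l$ candidates from $C$. In a profile of strategies, the \emph{score} of a candidate is the number of ballots containing it. A set $W$ of $k$ candidates is \emph{winning} if it has maximum total score. The \emph{utility} $U_i$ of party $i$ is the minimum of $|W\cap P_i|$ over the winning sets $W$.
\end{definition}

The \emph{regret} of a party is the largest increase in utility that it can obtain by changing its own strategy. A profile is an \emph{$\eps$-Nash equilibrium} if all regrets are at most $\eps$, and an \emph{exact equilibrium} if they are all zero. All strategies in this paper are pure.

We usually describe a strategy by the number of votes that it gives to each candidate. Every vector in $\{0,\dots,n_i\}^C$ with sum $ln_i$ can be obtained. To see this, list the votes so that those for the same candidate are consecutive, and deal them cyclically to the $n_i$ voters.

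A party is \emph{long} if $|P_i|\ge l$, and \emph{short} otherwise. Its \emph{lower quota} is $q_i=\lfloor kn_i/n\rfloor$. We call it \emph{eligible} if $l\le q_i\le |P_i|$. Eligible parties are long, and the assumption of~\cite{VCG} is that all parties are eligible. A profile \emph{respects quotas} if $U_i\ge q_i$ for every eligible party $i$.

For a given profile and an integer $h\ge0$, we use the following counts.
\begin{center}
\begin{tabular}{ll}
$\tot(h)$ & the number of candidates with score at least $h$;\\
$\own_i(h)$ & the number of these that belong to $P_i$;\\
$\riv_i(h)$ & the number of these that are rivals of $i$;\\
$\ext_i(h)$ & the number of rivals of $i$ with at least $h$ votes from parties other than $i$;\\
$\capa_i(h)$ & the maximum of $\own_i(h)$ over the strategies of $i$, the others being fixed.
\end{tabular}
\end{center}
The last two do not depend on the strategy of party $i$.

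\begin{lemma}\label{lem:basic}
The following hold in every profile, for every party $i$ and every $h\ge0$.
\begin{enumerate}
\item[(a)] $U_i=\max_{t\ge0}\min\{\own_i(t),\,k-\riv_i(t)\}$. In particular, $U_i\ge\own_i(h)$ if $\tot(h)\le k$, and $U_i\ge k-\riv_i(h)$ if $\tot(h)\ge k$.
\item[(b)] No strategy gives party $i$ utility greater than $\max\{\capa_i(h+1),\,k-\ext_i(h)\}$.
\item[(c)] Suppose that all voters of party $i$ cast the same ballot, which contains $P_i$. If every rival on this ballot has at least $h$ votes from the other parties, and $U_i\ge\own_i(h+1)$, then party $i$ has no regret.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rank the candidates by score, putting rivals of $i$ first among equals. The first $k$ candidates form a winning set $W$ with $|W\cap P_i|=U_i$. If $\tot(t)\le k$, then $W$ contains every candidate with score at least $t$, so $U_i\ge\own_i(t)$. If $\tot(t)\ge k$, then $W$ contains only such candidates, so $U_i\ge k-\riv_i(t)$. Thus $U_i$ is at least the maximum. If $U_i=0$, a large $t$ gives equality. Otherwise let $t$ be the lowest score in $W\cap P_i$. Then $\own_i(t)\ge U_i$. All rivals with score at least $t$ lie in $W$, so also $k-\riv_i(t)\ge U_i$.

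(b) For any strategy of $i$, the terms in (a) with $t>h$ are at most $\capa_i(h+1)$. Those with $t\le h$ are at most $k-\ext_i(h)$.

(c) We have $\own_i(t)=\capa_i(t)$ for all $t$, and $\riv_i(t)=\ext_i(t)$ for $t\le h$. So a deviation increases none of the terms with $t\le h$. The other terms remain at most $\own_i(h+1)\le U_i$.
\end{proof}

\section{Instability}\label{sec:lower}

We first extend Example~\ref{ex:small} to all committee and ballot sizes. As in matching pennies, one player wants the two sets of votes to overlap and the other wants to keep them apart.

\begin{theorem}\label{thm:lower}
For all $1<l<k$ there is a two-party LV-game in which the two regrets sum to at least $\gamma(k,l)$ in every profile. This game has no $\eps$-Nash equilibrium with $\eps<\eps^*(k,l)$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(k,l)\ge1$. Let $|P_1|=k$, $|P_2|=\gamma$ and $C=P_1\cup P_2$. Take any $n_2=w\ge k+l$, and choose $n_1$ so that
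\begin{equation}\label{eq:sizes}
(k-\gamma)w+k\ \le\ ln_1\ <\ (k-\gamma+1)w .
\end{equation}
This is possible because the interval contains $w-k\ge l$ consecutive integers. Since $k-\gamma\ge l$, we have $n_1\ge w+1$.

Fix any strategy of party 2. It gives at most $w$ votes to each candidate, and hence at least $(l-\gamma)w\ge\gamma w$ votes to $P_1$. To bring all its candidates to score $w+1$, party 1 needs at most $w+1\le n_1$ votes per candidate, and at most
\[
k(w+1)-\gamma w\le ln_1
\]
votes in total. It can place its remaining votes within $P_1$, as $k\ge l$. The candidates of party 2 then have score at most $w$, so this reply wins all $k$ seats.

Now fix any strategy of party 1. By~\eqref{eq:sizes}, it gives $w$ or more votes to at most $k-\gamma$ members of $P_1$. Choose a set $X\subseteq P_1$ of size $k-\gamma$ that contains them. Let all voters of party 2 vote for $P_2$ and for $l-\gamma$ members of $X$. Every candidate with score at least $w$ then lies in $X\cup P_2$, so $\tot(w)\le k$. As $\own_2(w)=\gamma$, this reply wins $\gamma$ seats.

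Every profile satisfies $U_1+U_2\le k$. The regrets therefore sum to at least $(k-U_1)+(\gamma-U_2)\ge\gamma$. They are integers, so one of them is at least $\lceil\gamma/2\rceil$.
\end{proof}

\begin{remark}
Both replies win their seats in every winning committee. The proof thus applies to any deterministic tie-breaking rule. For random tie-breaking it gives the same bound on the sum of the regrets, measured in expected seats. Nor does it need exact party sizes: condition~\eqref{eq:sizes} holds in all sufficiently large electorates with a fixed ratio $n_1/n_2$ strictly between $(k-\gamma)/l$ and $(k-\gamma+1)/l$.
\end{remark}

\section{Exact equilibria}\label{sec:exact}

\subsection{Equilibrium among the long parties}

Fix the strategies of the short parties, and suppose that they vote for at most $l$ candidates of each long party. Number the candidates of each long party in nonincreasing order of the votes that they receive from short parties. Only the first $l$ of them can receive any such votes.

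We use two kinds of strategy for a long party $i$. In the \emph{block} strategy, all its voters vote for its first $l$ candidates. For $l\le s\le|P_i|$, an \emph{$(s,h)$-slate} is a strategy that votes only for the first $s$ candidates of the party and brings each of them to score at least $h$. The other candidates of the party then have score zero.

As long as all long parties vote only for their own candidates, $\capa_i$ depends only on the fixed strategies of the short parties. We record two facts about a long party $i$.
\begin{itemize}
\item If $1\le h\le n_i$, then $\capa_i(h)\ge l$, and an $(s,h)$-slate exists for every $s$ with $l\le s\le\capa_i(h)$. Indeed, the first $s$ candidates need the fewest votes to reach $h$, and they have room for all remaining votes because $s\ge l$.
\item If $h>n_i$, then only the first $l$ candidates can reach $h$, and the block strategy attains $\capa_i(h)$.
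\end{itemize}

\begin{lemma}\label{lem:long}
In this setting there are integers $T\ge0$ and $H\in\{T,T+1\}$, and strategies of the long parties, such that:
\begin{enumerate}
\item[(i)] $\tot(H)\le k\le\tot(T)$;
\item[(ii)] $\own_i(H)\ge\capa_i(T+1)$ for every long party $i$;
\item[(iii)] a long party $i$ plays an $(s_i,H)$-slate for some $s_i\ge l$ if $n_i\ge H$, and the block strategy otherwise;
\item[(iv)] no long party has regret;
\item[(v)] if $ln\ge k(k+1)$, then $H\le ln/k$, and $U_i\ge\own_i(H)\ge q_i$ for every eligible party $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(h)$ be the number of candidates that belong to no long party and have at least $h$ votes from the short parties. Put
\[
\Phi(h)=f(h)+\sum_{i\text{ long}}\capa_i(h).
\]
This is the largest value of $\tot(h)$ that the long parties can achieve by voting for their own candidates. In particular $h\Phi(h)\le ln$. Since $\Phi(0)=|C|\ge k$, there is a largest integer $T$ with $\Phi(T)\ge k$.

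Initially, let each long party with $n_i>T$ play a $(\capa_i(T+1),T+1)$-slate, and let the other long parties play the block strategy. Then $\own_i(T+1)=\capa_i(T+1)$ for all long $i$, and $\tot(T+1)=\Phi(T+1)<k$. If $\tot(T)>k$, we keep this profile and set $H=T+1$. If $\tot(T)=k$, we keep it and set $H=T$.

Suppose that $\tot(T)<k$, so that $T\ge1$. Long parties with $n_i<T$ already have $\own_i(T)=\capa_i(T)$. A long party with $n_i\ge T$ has $\own_i(T)\ge l$. By switching to an $(s,T)$-slate, it can raise $\own_i(T)$ to any value $s$ up to $\capa_i(T)$. As $\Phi(T)\ge k$, we can choose these values so that $\tot(T)=k$. We do so and set $H=T$. Properties (i)--(iii) hold in all three cases.

For a long party $i$, Lemma~\ref{lem:basic}(a) together with (i) and (ii) gives
\[
U_i\ge\own_i(H)\ge\capa_i(T+1),
\qquad
U_i\ge k-\riv_i(T)=k-\ext_i(T).
\]
Lemma~\ref{lem:basic}(b) now proves (iv).

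For (v), let $Q=ln/k$. If party $i$ is eligible and $h\le Q$, then $q_ih\le ln_i$, and so $h\le n_i$. Hence $\capa_i(h)\ge q_i$. If $T+1\le Q$, then (v) follows from (ii). Otherwise
\[
T>Q-1\ge \frac{ln}{k+1},
\]
where we used $ln\ge k(k+1)$. From $T\Phi(T)\le ln$ and $\Phi(T)\ge k$ we obtain $\Phi(T)=k$ and $T\le Q$. The construction then has $H=T$ and $\tot(T)=\Phi(T)$. This forces $\own_i(H)=\capa_i(T)\ge q_i$ for every eligible $i$.
\end{proof}

\subsection{When compulsory votes are harmless}

\begin{theorem}\label{thm:exact}
An exact equilibrium exists in each of the following situations:
\begin{enumerate}
\item[(a)] every party is long;
\item[(b)] every party with the largest number of voters is short;
\item[(c)] the parties are arbitrary, but the game is changed to allow ballots with at most $l$ candidates.
\end{enumerate}
If $ln\ge k(k+1)$, the equilibrium can be chosen to respect quotas.
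\end{theorem}

\begin{proof}
In each case we specify the strategies of the short parties and let the long parties play as in Lemma~\ref{lem:long}. By parts (iv) and (v) of that lemma, it remains to check that no short party has regret. In (a) there is nothing to check.

(b) Let party 1 have the largest number of voters, $w$. If another party also has $w$ voters, call one such party 2. Choose a set $L\supseteq P_1$ of $l$ candidates, containing as many members of $P_2$ as possible if there is a party 2. All voters of party 1 cast the ballot $L$. Every other short party uses a single ballot consisting of its own candidates and members of $L$. We can arrange that the ballot of party 2 contains $L\setminus P_1$: either $L\setminus P_1\subseteq P_2$, or $P_2\subseteq L$ and it can use $L$ itself.

A candidate outside $L$ receives votes only from its own party. Hence $\tot(w+1)\le l\le k$, and $U_i\ge\own_i(w+1)$ for all $i$. Lemma~\ref{lem:basic}(c) with $h=w$ applies to every short party other than party 1, and also to party 1 if there is a party 2. If there is no party 2, then $\tot(w)=l\le k$, and party 1 has all its candidates elected.

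(c) Lemmas~\ref{lem:basic} and~\ref{lem:long} hold in this variant with the same proofs, since the option of casting fewer votes does not change $\capa_i$. Let all voters of each short party $i$ cast the ballot $P_i$. Lemma~\ref{lem:basic}(c) applies with $h=n_i$.
\end{proof}

\begin{corollary}
If every party is eligible, the LV-game has an exact equilibrium. If also $ln\ge k(k+1)$, it has one in which every winning committee gives every party at least its lower quota.
\end{corollary}

\section{Approximate equilibria}\label{sec:upper}

We now show that no LV-game is less stable than the games of Section~\ref{sec:lower}. The proof has two ideas. First, all smaller short parties can put their compulsory votes on the ballot of the largest short party, so that only this party can have regret. Second, a party that receives its compulsory votes can hand seats back to it. The votes freed by giving up one seat pay for two things: electing one candidate of the short party, and making one of its compulsory choices harmless.

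\begin{theorem}\label{thm:upper}
Every LV-game has an $\eps^*(k,l)$-Nash equilibrium. If $ln\ge k(k+1)$, it can be chosen to respect quotas.
\end{theorem}

\begin{proof}
Write $\eps=\eps^*(k,l)$. By Theorem~\ref{thm:exact}, we may assume that party 1 is long and has the largest number of voters, and that there is a short party. Let party 2 have the most voters among the short parties. We refer to all the others as \emph{third parties}. Put
\[
w=n_2,\qquad p=|P_2|,\qquad a=l-p .
\]

\paragraph{The initial profile.}
Write $P_1=\{c_1,c_2,\dots\}$, $P_2=\{d_1,\dots,d_p\}$ and $R=\{c_1,\dots,c_a\}$. Consider the list
\[
L=(c_1,\dots,c_a,d_1,\dots,d_p).
\]
All voters of party 2 vote for $L$. All voters of any other short party $i$ vote for $P_i$ and the first $l-|P_i|$ entries of $L$. The long parties play as in Lemma~\ref{lem:long}, which also supplies $T$ and $H$. Call this profile $S$, and let $y_j$ be the score of $d_j$ in $S$. Then $y_1\ge\dots\ge y_p\ge w$, and every member of $R$ has at least $y_1$ votes from short parties.

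We shall change only the strategy of party 1, and it will vote only within $P_1\cup P_2$. In any such profile, a short third party $i$ has $\own_i(n_i+1)=0$, and each rival on its ballot has $w\ge n_i$ votes from party 2. By Lemma~\ref{lem:basic}(c), \emph{short third parties never have regret}.

Let $u$ be the utility of party 2 in $S$. If $u=p$, then $S$ is an exact equilibrium. The same holds if party 1 plays the block strategy. In that case each member of $R$ has $n_1$ votes from party 1, and only the $l\le k$ members of $L$ can have score above $n_1$. So Lemma~\ref{lem:basic}(c) applies to party 2 with $h=n_1$. In both situations Lemma~\ref{lem:long}(v) gives the statement about quotas.

We may thus assume that $u<p$, that $H\le n_1$, and that party 1 plays an $(s,H)$-slate. Since $\own_2(H)\le u$, we have
\begin{equation}\label{eq:low}
1\le w\le y_j\le H-1\le T\qquad\text{for all }j>u .
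\end{equation}
In particular $T\ge1$, and so $\own_1(T)=\own_1(H)=s\le k$. Lemma~\ref{lem:basic}(a) and $\tot(H)\le k\le\tot(T)$ show that, in $S$, every party satisfies
\begin{equation}\label{eq:utility}
U_i=\max\{\own_i(H),\,k-\riv_i(T)\}\le\own_i(T).
\end{equation}
Hence $U_1=s$. Party 1 has no regret in $S$, so none of its strategies wins more than $s$ seats.

From now on, unprimed quantities refer to $S$ and primed ones to the modified profile.

\paragraph{Retreats.}
For $0\le\delta\le s-l$, call a new strategy of party 1 a \emph{$\delta$-retreat} if it votes only for $c_1,\dots,c_{s-\delta}$ and at most $\delta$ members of $P_2$, and keeps $c_1,\dots,c_{s-\delta}$ at score at least $H$. The $\delta$ abandoned candidates fall to score zero, so $\tot'(H)\le\tot(H)\le k$.

We claim that \emph{after a $\delta$-retreat, every long party has regret at most $\delta$}. For party 1 this follows from $U_1'\ge s-\delta$. For a long third party $i$, the functions $\own_i$ and $\capa_i$ are unchanged, and
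\[
\riv_i(T)-\delta\ \le\ \ext_i'(T)=\riv_i'(T)\ \le\ \riv_i(T).
\]
Lemma~\ref{lem:basic}(a), used at $H$ and at $T$, and~\eqref{eq:utility} give $U_i'\ge U_i$. By Lemma~\ref{lem:basic}(b), no deviation gives party $i$ more than
$\max\{\capa_i(T+1),\,k-\riv_i(T)+\delta\}\le U_i+\delta$. This proves the claim.

Let
\[
s_0=\min\{s,\lfloor ln_1/H\rfloor\}\ge l .
\]
Party 1 can hold $s_0$ candidates at score $H$ with its own votes alone. We distinguish four cases, each assuming that the earlier ones do not apply.

\paragraph{Case 1: $s-s_0\le\eps$.}
Party 1 spreads its votes as evenly as possible over $c_1,\dots,c_{s_0}$. This is an $(s-s_0)$-retreat in which every member of $R$ has at least $H$ votes from party 1. Since $\tot'(H)\le k$, Lemma~\ref{lem:basic}(c) with $h=H$ shows that party 2 has no regret. The new profile is an $\eps$-Nash equilibrium.

\paragraph{Case 2: $\min\{a,p-u\}\le2\eps$.}
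As Case 1 does not apply, $k\ge s>l$. Also $l\ge2$, because there is a short party. Hence $\eps\ge1$. Put
\[
\delta=\min\{\eps,\,a,\,p-u\}\ge1,\qquad y=y_{u+\delta}.
\]
Then $s-\delta>s_0\ge l$. Party 1 makes the following \emph{exchange}.
\begin{enumerate}
\item It withdraws all its votes from $c_{s-\delta+1},\dots,c_s$. These candidates have no votes from other parties, so this frees at least $\delta H$ votes.
\item It raises each of $d_{u+1},\dots,d_{u+\delta}$ to score $H$. By~\eqref{eq:low}, this takes at most $H-w$ votes per candidate.
\item It adds votes to each of $c_1,\dots,c_\delta$, if needed, until that candidate has at least $H$ votes from parties other than party 2. This takes at most $w$ votes per candidate.
\item It places the remaining votes on $c_1,\dots,c_{s-\delta}$.
\end{enumerate}
Steps 2 and 3 use at most $\delta H$ votes. They never require more than $H\le n_1$ votes of party 1 on one candidate. Step 4 is possible because $s-\delta\ge l$. The exchange is a $\delta$-retreat, so only the regret of party 2 remains to be bounded.

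First, we have
\begin{equation}\label{eq:gain}
U_2'\ge u+\delta .
\end{equation}
If $u=\own_2(H)$, this follows from $\own_2'(H)=u+\delta$ and $\tot'(H)\le k$. Otherwise~\eqref{eq:utility} gives $u=k-\riv_2(T)\le\own_2(T)$. Then $\own_2'(T)\ge u+\delta$ and $k-\riv_2'(T)=u+\delta$, and Lemma~\ref{lem:basic}(a) applies.

Second, the candidates $d_j$ with $j>u+\delta$ have score at most $y$, although they have the full support of party 2. As $y\le T$,
\begin{equation}\label{eq:cap}
\capa_2'(T+1)\le\capa_2'(y+1)\le u+\delta .
\end{equation}
Among the rivals counted by $\riv_2(T)$, exactly $\delta$ have been abandoned. Of the others, only $c_{\delta+1},\dots,c_a$ can fall below $T$ without the votes of party 2. Therefore
\[
\ext_2'(T)\ge\riv_2(T)-\delta-(a-\delta)\ge k-u-a .
\]
By Lemma~\ref{lem:basic}(b), no deviation gives party 2 more than $u+a$ seats. It also cannot win more than $p$. By~\eqref{eq:gain}, its regret is at most
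\[
\min\{a,p-u\}-\delta .
\]
This is zero if $\delta<\eps$, and it is at most $\eps$ if $\delta=\eps$.

\medskip
The hypothesis of Case 2 was used only in the last sentence. Since $a+p=l$, we always have $\min\{a,p-u\}\le\lfloor l/2\rfloor$. The first two cases therefore cover all games with $\gamma(k,l)=\lfloor l/2\rfloor$. In the remaining cases we keep the notation $\delta$ and $y$, and we know that
\begin{equation}\label{eq:rest}
k-l\le2\eps<a,\qquad \delta=\eps .
\end{equation}

\paragraph{Case 3: some third party $i$ has $n_i\ge y$.}
Party 1 makes the same exchange. If party $i$ is long, it gives at least $\min\{n_i,H\}\ge y$ votes to each of $l$ of its candidates. If it is short and its ballot avoids $P_2$, it likewise gives at least $y$ votes to each of $l$ rivals of party 2. In both situations $\ext_2'(y)\ge l$. By Lemma~\ref{lem:basic}(b), \eqref{eq:cap} and~\eqref{eq:rest}, no deviation gives party 2 more than $\max\{u+\eps,k-l\}\le u+2\eps$. By~\eqref{eq:gain}, its regret is at most $\eps$.

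If party $i$ is short and its ballot meets $P_2$, then that ballot contains $R$. Hence
\[
\ext_2'(y)=\riv_2'(y)\ge\riv_2'(T)\ge k-u-\eps .
\]
The same argument now shows that party 2 has no regret.

\paragraph{Case 4: every third party has fewer than $y$ voters.}
Only members of $P_1\cup P_2$ have score at least $y$. Thus $\riv_2(T)=s$, and~\eqref{eq:utility} gives $u\ge k-s$. Since $U_1+U_2\le k$, we have $s+u=k$.

Put $r=s-l-\eps$. Case 1 does not apply, so $r>0$. By~\eqref{eq:rest}, $r\le\eps$ and $2r<a$. Party 1 gives
\begin{center}
\begin{tabular}{ll}
one vote & to each of $c_1,\dots,c_r$,\\
$y$ votes & to each of $c_{r+1},\dots,c_a$,\\
$y+1$ votes & to each of $c_{a+1},\dots,c_{s-\eps}$.
\end{tabular}
\end{center}
This is feasible, because $y+1\le H\le n_1$ and the number of votes used is
\[
r+(a-r)y+(l+r-a)(y+1)=l(y+1)+2r-a\le ln_1 .
\]
It places its remaining votes on $c_1,\dots,c_{s-\eps}$.

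Every member of $R$ has at least $y$ votes from short parties, so all of $c_1,\dots,c_{s-\eps}$ have score above $y$. Fewer than $u+\eps$ members of $P_2$ have score above $y=y_{u+\eps}$. Hence $\tot'(y+1)\le k$ and $U_1'\ge s-\eps$, so party 1 has regret at most $\eps$.

For party 2 we have $\own_2'(y)\ge u+\eps$ and $k-\riv_2'(y)=u+\eps$, so $U_2'\ge u+\eps$. The $l$ candidates $c_{r+1},\dots,c_{s-\eps}$ each have at least $y$ votes from party 1, so $\ext_2'(y)\ge l$. Also $\capa_2'(y+1)\le u+\eps$. As in Case 3, no deviation gives party 2 more than $u+2\eps$.

A long third party $i$ has $\capa_i'(y+1)=0$ and $\ext_i'(y)\ge(s-\eps)+(u+\eps)=k$. It cannot win a seat by any deviation. The new profile is therefore an $\eps$-Nash equilibrium.

\paragraph{Quotas.}
Suppose that $ln\ge k(k+1)$, and apply Lemma~\ref{lem:long}(v). An eligible third party has $\own_i(H)\ge q_i\ge1$. There is no such party in Case 4. In Cases 1--3 it keeps these seats, because $\tot'(H)\le k$. If party 1 is eligible, then $s\ge q_1$ and $\lfloor ln_1/H\rfloor\ge\lfloor kn_1/n\rfloor=q_1$, so $s_0\ge q_1$. In all four cases party 1 wins at least $s_0$ seats.
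\end{proof}

\begin{corollary}\label{cor:main}
For all $1\le l\le k$, the least $\eps\ge0$ such that every LV-game with committee size $k$ and ballot size $l$ has an $\eps$-Nash equilibrium is $\eps^*(k,l)$. In particular:
\begin{enumerate}
\item[(a)] all these games have exact equilibria if and only if $l=1$ or $l=k$;
\item[(b)] if $k\ge l+\lfloor l/2\rfloor$, the least $\eps$ is $\lfloor (l+2)/4\rfloor$;
\item[(c)] for fixed $k$, its maximum over $l$ is $\lceil\lfloor k/3\rfloor/2\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\eps^*(k,l)=0$ exactly when $l\in\{1,k\}$. The first statement and (a) thus follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Part (b) follows from~\eqref{eq:eps}. For (c), note that $3\gamma(k,l)\le l+(k-l)=k$, and that for $k\ge3$ the choice $l=2\lfloor k/3\rfloor$ gives $\gamma(k,l)=\lfloor k/3\rfloor$.
\end{proof}

\section{Conclusions}

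We determined exactly how far an LV-game can be from having a pure equilibrium. The answer depends only on $k$ and $l$, and two parties already attain it. The works council election that motivated~\cite{VCG} uses $l=\lceil k/2+1\rceil$. For that ballot size, the worst case is about $k/8$ seats when $k$ is large. Allowing voters to leave places on the ballot empty removes this instability completely, without changing how votes are counted.

Several questions remain. First, Theorem~\ref{thm:exact} gives only sufficient conditions, and we do not know the complexity of deciding whether a given LV-game has an exact equilibrium. Second, our upper bound uses pessimistic utilities, and the best bound under uniformly random tie-breaking is open. Third, the games of Section~\ref{sec:lower} have only mixed equilibria, and it would be useful to know how many seats the short party can expect in them.

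\begin{thebibliography}{9}

\bibitem{Cox}
G.~W. Cox.
SNTV and d'Hondt are `equivalent'.
\emph{Electoral Studies}, 10(2):118--132, 1991.

\bibitem{Dodgson}
C.~L. Dodgson.
\emph{The Principles of Parliamentary Representation}.
Harrison and Sons, London, 1884.

\bibitem{Glasser}
G.~J. Glasser.
Game theory and cumulative voting for corporate directors.
\emph{Management Science}, 5(2):151--156, 1959.

\bibitem{GHRS}
U.~Grandi, D.~Hughes, F.~Rossi, and A.~Slinko.
Gibbard--Satterthwaite games for $k$-approval voting rules.
arXiv:1707.05619, 2017.

\bibitem{Janson}
S.~Janson.
Thresholds quantifying proportionality criteria for election methods.
arXiv:1810.06377, 2018.

\bibitem{Lee}
B.~E. Lee.
How long is a piece of string? An exploration of multi-winner approval voting and ballot-length restrictions.
arXiv:1711.05092, 2017.

\bibitem{VCG}
M.~Venema-Los, Z.~Christoff, and D.~Grossi.
Limited voting for better representation?
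In \emph{Proceedings of ECAI 2024}. arXiv:2407.17973.

\end{thebibliography}

\end{document}
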